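# How much can be recycled: stored bits versus matrix-vector products for sequences of linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound what any recycling method can gain on a sequence of $N\times N$ linear systems with a fixed matrix. The method may keep $S$ arbitrary bits about the matrix, and then solves a new system with $k$ adaptively chosen, exact matrix-vector products. For positive definite matrices with condition number at most $\kappa$, where $\kappa\ge100$, and relative residual $\varepsilon\le1/2$, we prove that in the worst case
$$k+1\ge c\,\min\left\{\sqrt\kappa\log\frac1\varepsilon,\ \frac{N^2\log(1/\varepsilon)}{S\log^{11}\kappa},\ \frac N{\log^6\kappa}\right\}.$$
For general matrices, $\kappa$ replaces $\sqrt\kappa$. The bound also holds for integer matrices and vectors whose word length is a sufficiently large multiple of $\log(N\kappa/\varepsilon)$. In that setting it is attained up to powers of $\log N$ when $\kappa$ and $1/\varepsilon$ are polynomial in $N$. The worst-case cost is then, up to logarithms, the smaller of the cost without recycling and the $N/s$ products that Mstab obtains from $s$ stored vectors.

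**Key words.** sequence of linear systems, Krylov subspace recycling, preconditioning, matrix-vector complexity, storage lower bounds, Mstab

**AMS subject classifications.** 65F10, 65F08, 68Q17, 60B20

## 1. Introduction

The subject of this paper is the cost of solving
$$Ax^{(\iota)}=b^{(\iota)},\qquad \iota=1,2,\dots,\tag{1.1}$$
where the nonsingular matrix $A\in\mathbb R^{N\times N}$ does not change and the right-hand sides arrive one at a time. Time stepping, model reduction, and optimization all produce such sequences [20, 24]. We count products with $A$, and we ask for solutions with $\|b-Ax\|\le\varepsilon\|b\|$ in the Euclidean norm.

Suppose first that nothing is carried from one system to the next. If $A$ is symmetric positive definite (SPD) with condition number at most $\kappa$, then $k$ steps of the minimum residual variant of the conjugate gradient method (CG) give
$$\varepsilon\le2\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^k .$$
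For general matrices, the normal equations give a cost of $O(\kappa\log(1/\varepsilon))$ products with $A$ and $A^T$. At the other extreme, one may store the $N^2$ entries of $A^{-1}$ and use no products at all.

Recycling methods lie between these extremes. Most of them keep $s$ vectors and deflate an $s$-dimensional space. Neuenhofen and Greif [17] showed that short recurrences can do much more with the same storage. In exact arithmetic, under genericity assumptions and for moderate $s$, their method Mstab terminates after $O(N/s)$ products, and they remark that they know no other Krylov-type method with this property. This raises the question of how much a given amount of storage can buy. Recycling is not meant to reach exact termination, so the question has to be asked for a prescribed tolerance. It should also be asked for arbitrary stored data, which might be a preconditioner, a sketch, or a compressed inverse.

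We answer this question in the worst case. Let a method keep $S$ bits and use $k$ products per system. For every $\delta>0$, every $\kappa\ge100$, and $k+2\le cN/\log^5\kappa$, we show that on SPD matrices
$$\log\frac1\varepsilon\le(k+2)\left[(1+\delta)\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}+C\,\frac{S\log^{10}\kappa}{N^2}\right]+C\log\kappa,\tag{1.2}$$
where $c$ and $C$ depend only on $\delta$. The bracket bounds the progress per product. Its first term is the rate of CG, with the sharp constant, and the stored data can add only about $S/N^2$ to it. Thus, in this range of $k$ and apart from a prefactor polynomial in $\kappa$, no recycled space or preconditioner with $o(N^2/(\sqrt\kappa\log^{10}\kappa))$ bits improves the worst-case rate of CG by a fixed percentage.

For $s$ stored vectors with $O(\log(1/\varepsilon))$ bits per entry, the resulting bound on $k+1$ is $\min\{\sqrt\kappa\log(1/\varepsilon),N/s\}$, up to powers of $\log\kappa$. The second term is the count of Mstab. That count refers to exact real storage, whereas our bound counts bits. We therefore also treat integer matrices of finite word length, for which we prove lower and upper bounds in one model.

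The proof replaces storage by guessing. One correct guess of the $S$ bits serves for many right-hand sides. So it suffices to show that solving $t$ systems with too few products has probability exponentially small in $tN$, up to logarithms, even when the total number of products is close to $N$. We use a random matrix whose eigenvalues are spread over a logarithmic scale. On this matrix every adaptive algorithm obeys a Krylov-type relation with a strictly triangular coefficient matrix and Gaussian forcing. A potential-theoretic inequality for triangular matrices then limits its progress.

The paper is organized as follows. Section 2 defines the methods under study and reviews earlier work. Section 3 proves the bound for $t$ simultaneous systems, and section 4 derives (1.2) from it. Section 5 treats finite word length, and section 6 discusses the scope of the results.

## 2. Recycling methods and known lower bounds

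Let $\mathcal S(N,\kappa)$ be the class of nonsingular real symmetric $N\times N$ matrices with condition number at most $\kappa$, and let $\mathcal P(N,\kappa)$ consist of its positive definite members. We write $\varkappa=\sqrt\kappa$ for the class $\mathcal P$ and $\varkappa=\kappa$ for the class $\mathcal S$. A lower bound for $\mathcal S$ applies to general nonsymmetric matrices, even if products with $A^T$ are allowed.

**Definition 1** (recycling method). *An $(S,k)$-method consists of an encoder, which maps $A$ to a string of $S$ bits, and a solver. The solver receives this string and $b$, makes at most $k$ adaptively chosen exact products $v\mapsto Av$, and returns $x$. The two parts share a random seed. They are measurable and otherwise unrestricted. The method has* accuracy $\varepsilon$ *on a class if, for every $A$ in the class and every $b$, we have $\|b-Ax\|\le\varepsilon\|b\|$ with probability at least $1/2$.*

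*For* word length $w$, *the matrix $A$, the vector $b$, and the vectors $v$ are restricted to integer entries of modulus at most $2^w$.*

The encoder may read all of $A$, and the solver has unlimited working memory. A method that updates its $S$ bits along the sequence (1.1) is also covered: fix the earlier right-hand sides, and regard everything done so far as the encoder. The definition therefore includes deflation and recycling methods [20, 24] and the short-recurrence methods of [17, 18], once their stored data are represented by finitely many bits. It also includes every preconditioner that is applied using stored data and products with $A$.

For $S=0$, the optimal order of CG among deterministic algorithms is classical [16]. Randomized algorithms were treated by Simchowitz [23] and by Braverman, Hazan, Simchowitz, and Woodworth [2]. Building on [3], Dereziński, Epperly, and Meyer [5] proved a bound of $(1/4-o(1))\varkappa\log(1/\varepsilon)$ in large dimension. Shamir [22] obtained the same order in dimension $O(k^2)$. None of these results allows stored information about $A$. Memory lower bounds are known for nonquadratic convex optimization [13, 14], where the working memory of the algorithm is limited. We know of no earlier lower bound for Definition 1 with substantial $S$.

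Several of our tools have earlier sources. The tradeoff resembles that of Hellman [10] and Yao [25] for inverting permutations. Deriving storage bounds from exponentially small success probabilities is standard in complexity theory; see [12]. Sequential sampling of Gaussian and orthogonal matrices is used in [2, 3, 22]. Sums of logarithms of singular values are studied as subharmonic functions by Nevanlinna [19]. Transferring lower bounds from real to integer inputs by lattice smoothing follows the idea of Gribelyuk et al. [9]. The main new steps are the ensemble of section 3.3, the relation that it forces on every algorithm, and Proposition 1.

## 3. A direct product theorem for linear systems

Singular values $\sigma_i$ are numbered in decreasing order. We put $|M|_q=\sigma_1(M)\cdots\sigma_q(M)$, which is the norm of the compound matrix $\wedge^qM$. For a matrix $X$ with $q$ columns, let $\operatorname{vol}X=\det(X^TX)^{1/2}$. We use the following standard facts:

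- $|M|_q$ is the maximum of $\operatorname{vol}(MX)/\operatorname{vol}X$.
- If $M$ has full column rank, the minimum of this ratio is the product of the $q$ smallest singular values of $M$.
- $\operatorname{vol}X$ is at most the product of the column norms of $X$.

### 3.1. A resolvent inequality

Fix $0<a<1$, $0<\eta\le1$, and a grid $a=\lambda_1<\dots<\lambda_L=1$ with $\lambda_{j+1}\le(1+\eta)\lambda_j$. Put
$$\beta=1+\tfrac12\log\frac1a,\qquad g(r)=\log\frac{1+\sqrt r}{1-\sqrt r}.$$
Note that $2\sqrt r\le g(r)\le2\sqrt r/(1-r)$.

The Bernstein–Walsh inequality says that a polynomial of degree $m$ grows by at most $e^{mg(a)}$ from $[a,1]$ to the origin. We need a matrix version in which a bound is known only on the grid, and may fail in a few directions.

**Proposition 1** (resolvent inequality). *Let $T\in\mathbb R^{m\times m}$ be strictly upper triangular, and let $R(\lambda)=(I-\lambda T)^{-1}$. Suppose that $K\ge2$ and $\ell\ge0$ satisfy*
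$$|R(\lambda_j)|_q\le K^qe^{\ell}\qquad\text{for all } j \text{ and } q.\tag{3.1}$$
*If $\alpha:=108\,\eta^{3/2}K^2\beta\le1/2$, then*
$$\tfrac12\log\det(I+\eta^2a^2T^TT)\le6\ell+(1+3\alpha)\,m\,g(a).$$

*Proof.* For $\lambda\in\mathbb C$ and $\tau\ge0$ define
$$\Phi(\lambda,\tau)=\log\det\big((I-\lambda T)^*(I-\lambda T)+\tau^2T^*T\big)=\log\det\big(I+\tau^2(TR(\lambda))^*TR(\lambda)\big).$$
The two expressions agree because $\det(I-\lambda T)=1$. The second shows that $\Phi\ge0$. By the first and the Cauchy–Binet formula, $e^\Phi$ is a sum of squared moduli of polynomials in $\lambda$ of degree at most $m$. Hence $\Phi(\cdot,\tau)$ is subharmonic and is at most $2m\log|\lambda|+O(1)$ at infinity. For $\lambda>0$ let
$$\nu(\lambda)=\sum_i\frac{\lambda^2\sigma_i(T)^2}{1+\lambda^2\sigma_i(T)^2}.$$
This function is nondecreasing, and $\nu(\lambda)\le\min\{m,\Phi(0,\lambda)\}$.

*Step 1: grid points.* Let $\lambda=\lambda_j$, $R=R(\lambda)$, and $Y=\lambda TR=R-I$. Factor $Y=EX$, where
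$$E=\lambda T(I+\lambda^2T^TT)^{-1/2},\qquad X=(I+\lambda^2T^TT)^{1/2}R.$$
Then $\|E\|_F^2=\nu(\lambda)$ and $X^TX=R^TR+Y^TY\preceq3R^TR+2I$. Thus $\sigma_i(X)\le2\max\{\sigma_i(R),K\}$, and (3.1) gives $|X|_q\le(2K)^qe^\ell$. Expanding in compound matrices,
$$e^{\Phi(\lambda,3\eta\lambda)}=\sum_{q\ge0}(3\eta)^{2q}\|{\wedge^q}Y\|_F^2\le e^{2\ell}\sum_{q\ge0}(6\eta K)^{2q}\|{\wedge^q}E\|_F^2=e^{2\ell}\det(I+36\eta^2K^2E^TE).$$
Therefore $\Phi(\lambda_j,3\eta\lambda_j)\le2\ell+36\eta^2K^2\nu(\lambda_j)$.

*Step 2: between grid points.* Let $\lambda_j\le\lambda\le(1+\eta)\lambda_j$, $\tau\le\eta\lambda$, and $\rho=2\eta\lambda_j$. The Poisson kernel of the disk $|z-\lambda_j|\le\rho$ at $\lambda$ is at most 3. Since $\Phi\ge0$, the value $\Phi(\lambda,\tau)$ is at most three times the mean of $\Phi(z,\tau)$ over the boundary circle. The mean of $(I-zT)^*(I-zT)$ over this circle is $(I-\lambda_jT)^*(I-\lambda_jT)+\rho^2T^*T$. As $\log\det$ is concave and $\tau^2+\rho^2\le9\eta^2\lambda_j^2$, we get $\Phi(\lambda,\tau)\le3\Phi(\lambda_j,3\eta\lambda_j)$. Hence
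$$\Phi(\lambda,\tau)\le6\ell+108\eta^2K^2\nu(\lambda)\qquad(a\le\lambda\le1,\ \tau\le\eta\lambda).\tag{3.2}$$

*Step 3: passage to the origin.* Let $a\le r<1$. The Green function of the complement of $[r,1]$ with pole at infinity has the value $g(r)$ at $0$. The harmonic measure of this domain at $0$ is
$$d\omega_r(\lambda)=\frac{\sqrt r\,d\lambda}{\pi\lambda\sqrt{(\lambda-r)(1-\lambda)}}.$$
Subtracting $2m$ times the Green function from $\Phi$ and applying the maximum principle [21] gives
$$\Phi(0,\eta r)\le2m\,g(r)+\int_r^1\Phi(\lambda,\eta r)\,d\omega_r(\lambda).$$
Substitute $\lambda=r+(1-r)\sin^2\theta$ and use $\sqrt\lambda\ge\max\{\sqrt r,2\theta/\pi\}$ to obtain
$$\int_r^1\sqrt\lambda\,d\omega_r=\frac{2\sqrt r}\pi\int_0^{\pi/2}\frac{d\theta}{\sqrt\lambda}\le\sqrt r\Big(1+\tfrac12\log\frac1r\Big)\le\beta\sqrt r.$$
Now let
$$D=\sup_{a\le\lambda\le1}\frac{\nu(\lambda)}{\ell+m\sqrt{\lambda/\eta}},$$
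which is finite. With (3.2), the last three displays yield
$$\Phi(0,\eta r)\le6\ell+2m\,g(r)+\alpha D(\ell+m\sqrt r).\tag{3.3}$$

*Step 4: the bound on $D$.* If $\lambda\ge\eta/4$, the ratio defining $D$ is at most 2, because $\nu\le m$. Otherwise put $r=\lambda/\eta\in[a,1/4)$. Then $2g(r)\le6\sqrt r$ and $\nu(\lambda)\le\Phi(0,\eta r)$, so the ratio is at most $6+\alpha D$ by (3.3). Thus $D\le6+D/2$, that is, $D\le12$. Taking $r=a$ in (3.3) and using $2\sqrt a\le g(a)$ gives $\Phi(0,\eta a)\le12\ell+2(1+3\alpha)mg(a)$. $\square$

### 3.2. Small singular values of Gaussian matrices

The quantity $\ell$ in (3.1) will measure how lucky an algorithm has been. The next lemma controls it.

**Lemma 1** (Gaussian lower tail). *Let $p$ be a positive integer, and let $\Xi$ be a standard Gaussian $n_0\times m_0$ matrix with $m_0\le p$ and $n_0\ge4p$. Let $P_q$ be the product of its $q$ smallest singular values. Let $\ell(\Xi)$ be the least $\ell\ge0$ such that $P_q\ge(\sqrt p/5)^qe^{-\ell}$ for all $q$. Then $\mathbb E\,e^{2p\ell(\Xi)}\le2$.*

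*Proof.* Put $W=\Xi^T\Xi$, and let $O$ be an independent, uniformly distributed $m_0\times q$ matrix with orthonormal columns. By rotation invariance and the Bartlett decomposition, $1/\det(O^TW^{-1}O)$ is a product of $q$ independent $\chi^2$ variables, each with more than $3p$ degrees of freedom. For $d>3p$ we have $\mathbb E(\chi_d^2)^{-p}=\prod_{l=1}^p(d-2l)^{-1}\le p^{-p}$. Hence
$$\mathbb E\det(O^TW^{-1}O)^p\le p^{-pq}.$$

Write $O$ in an eigenbasis of $W$, and let $O_1$ be its $q\times q$ block belonging to the smallest eigenvalues. This block is independent of $W$, and Cauchy–Binet gives $\det(O^TW^{-1}O)\ge\det(O_1)^2P_q^{-2}$.

To estimate $\det O_1$, realize $O=Z(Z^TZ)^{-1/2}$ with $Z$ Gaussian. Then $O$ is independent of $Z^TZ$, so
$$\mathbb E\det(O_1)^{2p}=\prod_{i=1}^q\frac{\mathbb E(\chi^2_i)^p}{\mathbb E(\chi^2_{m_0-q+i})^p}\ge\left(\prod_{l=0}^{p-1}\frac{1+2l}{p+2l}\right)^q\ge\left(\frac{p!}{(3p)^p}\right)^q\ge9^{-pq}.$$
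It follows that $\mathbb EP_q^{-2p}\le(9/p)^{pq}$. Bounding the maximum over $q$ by a sum gives $\mathbb Ee^{2p\ell(\Xi)}\le\sum_{q\ge0}(9/25)^{pq}\le2$. $\square$

### 3.3. The hard matrices

Fix $0<\delta\le1/10$ and $0<a\le1/2$. Let $\eta=c_0\delta^6\beta^{-4}$, with a small absolute constant $c_0$. The grid consists of those numbers $a(1+\eta)^{j}$, $j\ge0$, that are less than 1, together with 1. It has $L\le6\beta/\eta$ points, so $L=O(\delta^{-6}\beta^5)$.

For integers $n\ge4L$ and $n'$ with $16n/\delta^2\le n'\le40n/\delta^2$, put
$$p=\lfloor n/(4L)\rfloor\ge n/(8L),\qquad K=10\sqrt{n'/p}.$$
Then $K^2=O(\beta/(\eta\delta^2))$, and the number $\alpha$ in Proposition 1 is $O(\sqrt{c_0}\,\delta)$. We fix $c_0$ so that $\alpha\le\delta/3$.

**Definition 2** (multiscale ensemble). *Let $\Lambda$ be an $n\times n$ diagonal matrix whose diagonal entries are grid points, each occurring at least $4p$ times. Let $G\in\mathbb R^{n\times n'}$ have independent $N(0,1/n')$ entries, and let $H$ be an independent Haar orthogonal $n\times n$ matrix. Set*
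$$B=H^T\Lambda^{1/2}G.$$

Let $\mathcal E$ be the event that all $n$ singular values of $G$ lie in $[1-\delta,1+\delta]$. The singular values of $\sqrt{n'}\,G$ lie within $\sqrt n+u$ of $\sqrt{n'}$ except with probability $2e^{-u^2/2}$ [4]. Taking $u=3\sqrt n$ gives $\Pr(\mathcal E)\ge0.97$.

The factor $H$ prevents separate access to the different levels of $\Lambda$. The factor $G$ injects new randomness at every step. The next lemma makes this precise.

**Lemma 2** (Krylov-type relation). *Let $m\le n'$, and consider a randomized algorithm that makes at most $m$ products with $B$ and at most $m$ products with $B^T$. Its run can be realized on a probability space that also carries*

- *a matrix $V\in\mathbb R^{n'\times m}$ with orthonormal columns, whose range contains every vector that was multiplied by $B$;*
- *two independent standard Gaussian $n\times m$ matrices $\Gamma$ and $\Gamma'$;*
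- *two $m\times m$ matrices $T$ and $T'$, with $T$ strictly upper triangular,*

*such that $U=GV$ satisfies*
$$U=\Lambda UT+\Lambda^{1/2}\Gamma'T'+\Gamma/\sqrt{n'}.\tag{3.4}$$

*Proof.* Draw $\Gamma'$ independently of $G$, and reveal $G^T\Lambda^{1/2}\Gamma'$. After that, access $G$ in $m$ rounds. In round $i$, a unit vector $v_i$ orthogonal to $v_1,\dots,v_{i-1}$ is chosen, and $u_i=Gv_i$ and $G^T\Lambda u_i$ are revealed. We first show that this suffices to answer the algorithm.

We generate $H$ as it is needed, keeping it defined as an isometry between two subspaces. Suppose that $Hx$ is needed and $x$ is outside the current domain. We then map the normalized new component of $x$ to the normalized component, orthogonal to the current range, of the next unused column of $\Gamma'$. If $H^Tf$ is needed and $f$ is outside the current range, we proceed in the same way with the roles exchanged, using an additional independent Gaussian vector. No request depends on the unused columns of $\Gamma'$. This is therefore the usual sequential construction of a Haar matrix independent of $G$.

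To form $Bv$, spend a round on the normalized component of $v$ orthogonal to the previous $v_i$, unless that component is zero. Then $\Lambda^{1/2}Gv$ is a known combination of the $\Lambda^{1/2}u_i$, and we apply $H^T$ to it. Consequently, the current range of $H$ always lies in the span of the columns of $\Gamma'$ and the vectors $\Lambda^{1/2}u_i$. Thus $B^Tx=G^T\Lambda^{1/2}Hx$ is a known combination of revealed vectors. Any unused rounds are filled at the end.

Now let $\mathcal W_i$ be the span of the columns of $\Lambda^{1/2}\Gamma'$ and of $\Lambda u_1,\dots,\Lambda u_{i-1}$. Before round $i$ we have observed only $G^T$ on $\mathcal W_i$ and $G$ on $v_1,\dots,v_{i-1}$. Each observation was a linear function of $G$, chosen from earlier observations and independent randomness. By Gaussian conditioning, the projection of $\sqrt{n'}\,u_i$ onto $\mathcal W_i^\perp$ is conditionally standard Gaussian in that space. Add an independent standard Gaussian vector in $\mathcal W_i$ to this projection, and call the sum $\gamma_i$.

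Given the past, including $\Gamma'$ and $\gamma_1,\dots,\gamma_{i-1}$, the vector $\gamma_i$ is standard Gaussian in $\mathbb R^n$. Moreover, $u_i-\gamma_i/\sqrt{n'}\in\mathcal W_i$. This is column $i$ of (3.4), with $\Gamma=[\gamma_1,\dots,\gamma_m]$. $\square$

The matrices $T$ and $T'$ may depend on $\Gamma$ and $\Gamma'$ in an arbitrary way. We will use only the triangular form of $T$.

### 3.4. Many systems at once

Let $y_1,\dots,y_t$, with $t\le n$, be independent uniform unit vectors in $\mathbb R^{n'}$. Call $y_i$ *fresh* if its distance from $\operatorname{range}(G^T)+\operatorname{span}\{y_1,\dots,y_{i-1}\}$ is at least $1/2$. The squared projection of $y_i$ onto that space has conditional mean at most $2n/n'\le1/800$. By Markov's inequality, $y_i$ is fresh with conditional probability at least $0.99$.

An algorithm receives the $y_i$ and returns $x_1,\dots,x_t\in\mathbb R^n$. We say that it *wins at tolerance $\varepsilon$* if $\mathcal E$ holds, all $y_i$ are fresh, and
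$$\|By_i-BB^Tx_i\|\le\varepsilon\qquad(i=1,\dots,t).$$

**Theorem 1** (direct product theorem). *There is $c=c(\delta)>0$ with the following property. If $2m\le p$, then an algorithm that makes at most $m-t$ products with each of $B$ and $B^T$ wins at tolerance $\varepsilon$ with probability at most*
$$2L\exp\left(-\frac{2p}7\Big[t\log\frac{ca^2}\varepsilon-(1+\delta)\,m\,g(a)\Big]\right).$$

*Proof.* Let the algorithm also compute $z_i=y_i-B^Tx_i$ and $Bz_i$ for every $i$, and apply Lemma 2. Let $U_j$ and $\Xi_j$ consist of those rows of $U$ and $[\Gamma,\Gamma']$ in which $\Lambda$ has the entry $\lambda_j$. Then (3.4) gives
$$\sqrt{n'}\,U_j=\Xi_j\begin{bmatrix}I\\ \sqrt{n'\lambda_j}\,T'\end{bmatrix}R(\lambda_j).$$
Put $\ell=\max_j\ell(\Xi_j)$. By Lemma 1, $\Pr(\ell\ge\tau)\le2Le^{-2p\tau}$ for every $\tau$.

The middle factor in the last display cannot decrease volumes, and $U_j^TU_j\preceq U^TU$. Therefore every $m\times q$ matrix $X$ satisfies
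$$\operatorname{vol}(R(\lambda_j)X)\le(K/2)^qe^\ell\operatorname{vol}(UX).\tag{3.5}$$
Suppose that the algorithm wins. Then $\|U\|\le\|G\|\le2$, so (3.5) implies (3.1). Proposition 1 gives
$$\tfrac12\log\det(I+\eta^2a^2T^TT)\le6\ell+(1+\delta)mg(a).\tag{3.6}$$

Write $[z_1,\dots,z_t]=VX$. The vectors $z_i$ and $y_i$ have the same projection onto the null space of $G$. Since all $y_i$ are fresh, $\operatorname{vol}X\ge2^{-t}$. On the other hand, $\|Gz_i\|\le\|Bz_i\|/\sqrt a\le\varepsilon/\sqrt a$, so $\operatorname{vol}(UX)\le(\varepsilon/\sqrt a)^t$. Using $X=(I-T)R(1)X$ and (3.5) at $\lambda_L=1$, we obtain
$$2^{-t}\le|I-T|_t\,(K/2)^te^\ell(\varepsilon/\sqrt a)^t.$$
Furthermore,
$$|I-T|_t\le\prod_{i\le t}(1+\sigma_i(T))\le\Big(\frac{\sqrt2}{\eta a}\Big)^t\det(I+\eta^2a^2T^TT)^{1/2}.$$
Together with (3.6), these inequalities give
$$t\log\frac{\eta a^{3/2}}{\sqrt2K\varepsilon}\le7\ell+(1+\delta)mg(a).$$
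For fixed $\delta$, the ratio $K/\eta$ is bounded by a constant times a power of $\beta$. Hence $\eta/(\sqrt2K)\ge c\sqrt a$. The tail bound for $\ell$ completes the proof. $\square$

## 4. Storage versus matrix-vector products

We first put Theorem 1 into the form in which it will be used.

**Lemma 3** (the cost of guessing). *Let $k+2\le n/(16L)$ and $t=\lfloor p/(2k+4)\rfloor$. Suppose that an algorithm makes at most $t(k+1)$ products with each of $B$ and $B^T$, and wins at tolerance $\varepsilon$ with probability at least $2^{-S-1}4^{-t}$. Then*
$$\log\frac1\varepsilon\le(k+2)\Big[(1+\delta)g(a)+640\,\frac{SL^2}{n^2}\Big]+C(\delta)\beta.$$

*Proof.* We have $t\ge1$, and hence $t\ge p/(4k+8)$. Theorem 1 with $m=t(k+2)$ gives
$$\log\frac{ca^2}\varepsilon\le(1+\delta)(k+2)g(a)+\frac7{2pt}\big(S\log2+t\log4+\log4L\big).$$
The term containing $S$ is at most $10(k+2)S/p^2$, and $p\ge n/(8L)$. The remaining terms are at most $C(\delta)\beta$. $\square$

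**Theorem 2** (convergence with $S$ stored bits). *For every $\delta\in(0,1)$ there are $c,C>0$, depending only on $\delta$, such that the following holds whenever $\kappa\ge100$ and $k+2\le cN/\log^5\kappa$.*

(a) *Every $(S,k)$-method of accuracy $\varepsilon$ on $\mathcal P(N,\kappa)$ satisfies (1.2).*

(b) *Every $(S,k)$-method of accuracy $\varepsilon$ on $\mathcal S(N,\kappa)$ satisfies (1.2) with the first term in the bracket replaced by $C/\kappa$.*

*Proof.* We construct a random matrix $A$ and right-hand sides $b(y)$ for each class.

For (a), it suffices to treat $\delta\le1/10$ and to obtain the factor $1+5\delta$. Take
$$n=N,\qquad a=\frac1\kappa\Big(\frac{1+\delta}{1-\delta}\Big)^2,\qquad A=BB^T,\qquad b(y)=By.$$
On $\mathcal E$, the spectrum of $A$ lies in $[(1-\delta)^2a,(1+\delta)^2]$, so $A\in\mathcal P(N,\kappa)$. Since $\kappa\ge100$, we have $g(a)\le(1+3\delta)g(1/\kappa)$.

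For (b), take $\delta=1/10$, $n=\lfloor N/1601\rfloor$, $n'=N-n$, $a=16/\kappa^2$, and
$$A=\begin{bmatrix}\sqrt a\,I&B^T\\B&0\end{bmatrix},\qquad b(y)=\begin{bmatrix}y\\0\end{bmatrix}.$$
The eigenvalues are $\sqrt a$ and $\sqrt a/2\pm\sqrt{a/4+\sigma_i(B)^2}$. On $\mathcal E$ their moduli lie in $[\sqrt a/2,2]$, so $A\in\mathcal S(N,\kappa)$. Also $g(a)\le12/\kappa$. If an approximate solution has second block $x$ and residual blocks $r_1,r_2$, then
$$By-BB^Tx=Br_1-\sqrt a\,r_2.$$

In both cases $\beta$ is of order $\log\kappa$, and a product with $A$ costs one product with each of $B$ and $B^T$. On $\mathcal E$ we have $\|A\|\le2$, $\|A^{-1}\|\le\kappa$, and $\|b(y)\|\le2$. Moreover, a residual of norm $\rho$ provides a vector $x$ with $\|By-BB^Tx\|\le2\rho$.

Take $t$ as in Lemma 3. Consider the algorithm that guesses a uniformly random string of $S$ bits and runs the solver on $b(y_1),\dots,b(y_t)$. All runs use the same guess and the same seed, and each is stopped after $k$ products. The algorithm makes at most $t(k+1)$ products of each kind.

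The guess equals the output of the encoder with probability $2^{-S}$, independently of everything else. Assume that it does, and condition on $G$, $H$, and the seed. Let $\pi$ be the probability, over a uniform $y$, that the solver succeeds on $b(y)$. Put $\pi=0$ outside $\mathcal E$. The accuracy assumption gives $\mathbb E\pi\ge\Pr(\mathcal E)/2\ge0.3$.

Given also $y_1,\dots,y_{i-1}$, run $i$ succeeds and $y_i$ is fresh with probability at least $\pi-0.01$. By Jensen's inequality, this happens for all $i$ with probability at least
$$\mathbb E(\pi-0.01)_+^t\ge4^{-t}.$$
The algorithm therefore wins at tolerance $4\varepsilon$ with probability at least $2^{-S}4^{-t}$. Lemma 3 and $L\le C\log^5\kappa$ prove both assertions. $\square$

The additive term $C\log\kappa$ can be removed by iterative refinement. From now on $c$ and $C$ denote absolute constants.

**Corollary 1** (all tolerances). *Let $\kappa\ge100$ and $\varepsilon\le1/2$. Every $(S,k)$-method of accuracy $\varepsilon$ on $\mathcal P(N,\kappa)$ or $\mathcal S(N,\kappa)$ satisfies*
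$$k+1\ge c\,\min\left\{\varkappa\log\frac1\varepsilon,\ \frac{N^2\log(1/\varepsilon)}{S\log^{11}\kappa},\ \frac N{\log^6\kappa}\right\}.\tag{4.1}$$

*Proof.* Let $C_1\log\kappa$ be the additive term in Theorem 2 for $\delta=1/10$. Let $j$ be the least positive integer with $\varepsilon':=\varepsilon^{j/3}\le\kappa^{-2C_1}$. Then $j\le C\log\kappa$.

Apply $2j$ independent copies of the method in succession, each to the current residual. After each copy, compute the new residual with one product, and discard the correction if the residual has grown. With probability at least $1/2$, at least $j$ copies succeed. Each success reduces the residual by a factor of at most $3\varepsilon/2\le\varepsilon^{1/3}$; the slack here will be used in section 5. We obtain a $(2jS,\,2j(k+1))$-method of accuracy $\varepsilon'$.

If this method violates the restriction on the number of products in Theorem 2, then $k+1\ge cN/\log^6\kappa$. Otherwise the theorem gives
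$$\frac j6\log\frac1\varepsilon\le Cj(k+1)\Big[\frac1\varkappa+\frac{jS\log^{10}\kappa}{N^2}\Big],$$
which implies (4.1). $\square$

## 5. Finite word length

An exact product with an integer matrix reveals arithmetic information that has no counterpart for a Gaussian matrix. We show that this information does not defeat (4.1). We then use it to attain the bound.

### 5.1. The lower bound

We need three facts about a lattice $\mathcal L$ of rank $d$ with dual $\mathcal L^*$.

1. If $u\in\mathcal L^*$ is primitive, then $\det(\mathcal L\cap u^\perp)=\|u\|\det\mathcal L$.
2. If every nonzero vector in $\mathcal L^*$ has length at least $1/\rho$, then $\mathcal L$ contains $d$ independent vectors of length at most $d\rho$ [1].
3. Suppose that $\mathcal L$ contains $d$ independent vectors of length at most $D$, that $0<\zeta<1$, and that $\varsigma\ge D\sqrt{\log(2d(1+1/\zeta))/\pi}$. Then, for every $z$ in the span of $\mathcal L$, the sum $\sum_{x\in\mathcal L}e^{-\pi\|x-z\|^2/\varsigma^2}$ lies in $(1\pm\zeta)\varsigma^d/\det\mathcal L$. A sample drawn with these weights lies within $\varsigma\sqrt d$ of $z$, except with probability $2^{-d}(1+\zeta)/(1-\zeta)$. See [15, Lemmas 3.3 and 4.4].

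For a real symmetric $N\times N$ matrix $Z$, let $\widehat Z$ be a random symmetric integer matrix with
$$\Pr(\widehat Z=X)\ \propto\ \exp(-\pi\|X-Z\|_F^2/\varsigma^2),\qquad\varsigma=2^{w/2}.$$

**Lemma 4** (simulation of integer products). *Let $N\ge2$ and $w\ge C\log N$. Consider a deterministic algorithm that makes $m\le N$ products with $\widehat Z$, using vectors of word length $w$. It can be simulated by a randomized algorithm that makes at most $10m$ real products with $Z$. For every $Z$, each output has at least half of its original probability in the simulation.*

*Proof.* Put $\rho=2^{w/8}$. We maintain a lattice $\mathcal K$, initially $\mathbb Z^N$. When the algorithm asks for $\widehat Zv$, replace $\mathcal K$ by $\mathcal K\cap v^\perp$. Then, as long as a shortest nonzero vector $u\in\mathcal K^*$ has length less than $1/\rho$, replace $\mathcal K$ by $\mathcal K\cap u^\perp$. Answer by revealing $\widehat Z$ on all of $\mathcal K^\perp$, which contains $v$.

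The projection of $v$ onto the span of $\mathcal K$ belongs to $\mathcal K^*$. By fact 1, the first replacement multiplies $\det\mathcal K$ by at most $\sqrt N2^w\le\rho^9$. Each further replacement divides it by at least $\rho$. Since $\det\mathcal K\ge1$, there are at most $9m$ further replacements in total. Thus $\dim\mathcal K^\perp\le10m$ throughout.

After each answer, the integer matrices consistent with all answers form a coset $X+\mathcal M$. Here $\mathcal M$ is the lattice of symmetric integer matrices that vanish on $\mathcal K^\perp$. By fact 2, $\mathcal K$ has a maximal independent set of vectors $u_i$ of length at most $N\rho$. The matrices $u_iu_j^T+u_ju_i^T$ belong to $\mathcal M$, span the same space as $\mathcal M$, and have Frobenius norm at most $2N^2\rho^2$. As $\varsigma=\rho^4$, fact 3 applies to $\mathcal M$ with $\zeta=1/(10N)$.

Let $P$ be the orthogonal projector onto the span of $\mathcal K$. The Gaussian weight of $X+\mathcal M$ is then a constant depending only on $\mathcal K$, times a factor in $[1-\zeta,1+\zeta]$, times
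$$\exp\big(-\pi\|(X-Z)-P(X-Z)P\|_F^2/\varsigma^2\big).\tag{5.1}$$
This expression depends on $Z$ only through its restriction to $\mathcal K^\perp$.

The simulator learns that restriction by real products, at most $10m$ in all. It draws each answer from the cosets consistent with the previous answers, with probabilities proportional to (5.1). Each conditional probability is at least $(1-\zeta)/(1+\zeta)$ times the true one. Finally, $((1-\zeta)/(1+\zeta))^m\ge1/2$. $\square$

**Theorem 3** (lower bound for finite word length). *Let $\kappa\ge100$, $\varepsilon\le1/2$, and $w\ge C\log(N\kappa/\varepsilon)$. Then (4.1) holds for every $(S,k)$-method of word length $w$ and accuracy $\varepsilon$ on the integer matrices in $\mathcal P(N,\kappa)$ or $\mathcal S(N,\kappa)$.*

*Proof.* First assume $k+2\le cN/\log^5\kappa$. Construct $A$ and $b(y)$ as in Theorem 2, with $\delta=1/10$ and with $\kappa/2$ in place of $\kappa$. Put $Z=2^{w-2}A$. Apply the method to $\widehat Z$ and to the vectors $\hat b(y)$ obtained by rounding $2^{w-2}b(y)$.

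By fact 3, with probability at least $0.9$ both $\mathcal E$ and $\|\widehat Z-Z\|_F\le N2^{w/2}$ hold. On this event, our assumption on $w$ ensures that $\widehat Z$ belongs to the class and that $\widehat Z$ and $\hat b(y)$ have word length $w$. A successful output $x$ then has $\|x\|\le C\kappa$, and so
$$\|b(y)-Ax\|\le2^{2-w}\big(\varepsilon\|\hat b(y)\|+\sqrt N+N2^{w/2}\|x\|\big)\le3\varepsilon.$$

Choose $t$ as in Lemma 3 with $10k$ in place of $k$. Repeat the guessing argument of Theorem 2, now conditioning on $\widehat Z$ as well. The $t$ runs win at tolerance $6\varepsilon$ with probability at least $2^{-S}4^{-t}$.

For fixed $G$, $H$, $y_1,\dots,y_t$, seed, and guess, these runs form a deterministic algorithm with $tk$ products with $\widehat Z$. Lemma 4 replaces them by $10tk$ products with $A$ and loses at most a factor 2 in probability. Lemma 3 now gives
$$\log\frac1\varepsilon\le C(k+2)\Big[\frac1\varkappa+\frac{S\log^{10}\kappa}{N^2}\Big]+C\log\kappa.\tag{5.2}$$

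To finish, repeat the proof of Corollary 1 with (5.2) in place of Theorem 2. In each stage, scale and round the residual to word length $w$ before calling the solver. Do the same to the correction before multiplying it by the matrix. A successful stage reduces the residual by a factor of at most $\varepsilon+C\kappa\sqrt N2^{-w}\le3\varepsilon/2$, as that proof requires. Since $\log(1/\varepsilon')\le C\log(\kappa/\varepsilon)$, the condition on $w$ holds for $\varepsilon'$ after its constant is enlarged. $\square$

### 5.2. A matching method

We now attain the count of Mstab with words of length $O(w)$. The construction is an integer counterpart of the block Krylov representations of Eberly et al. [7], with digits in the role of powers of $A$. It rests on Dixon's lifting [6], which Kelner [11] has recently applied to approximate solution. We claim no novelty for lifting or for passing to a nearby matrix that is easy to invert modulo the base. The construction is included to show that Theorem 3 is sharp.

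**Proposition 2** ($s$ vectors and $N/s$ products). *Let $1\le s\le N$, $\varepsilon\le1/2$, and $w\ge C\log(N\kappa/\varepsilon)$. There is a deterministic method of word length $w$, with $S\le CNsw$ and $k\le20N/s$, that has accuracy $\varepsilon$ on all nonsingular integer matrices with condition number at most $\kappa$. The matrices need not be symmetric, and no products with $A^T$ are used.*

*Proof.* Put $Q=2^w$ and $F=I+QA$. Since $\|A\|\ge1$, we have $\|F^{-1}\|\le2\kappa/Q$. Also $\|F\|\le Q^3/N$.

*Lifting.* Given any integer vector $r_0$, let
$$d_j=r_j\bmod Q,\qquad r_{j+1}=(r_j-d_j)/Q-Ad_j.$$
After $l$ products, the vector $d=\sum_{j<l}Q^jd_j$ satisfies $Fd\equiv r_0\pmod{Q^l}$. This has two consequences. If $F^{-1}r_0$ is an integer vector, it is congruent to $d$ modulo $Q^l$. If $f\in F^T\mathbb Z^N$, the integer $f^TF^{-1}r_0$ is congruent to $f^Td$ modulo $Q^l$. In either case, the integers in question are determined if their moduli are less than $Q^l/2$.

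*Stored data.* By the Smith form,
$$\mathbb Z^N/F\mathbb Z^N\cong\bigoplus_{i=1}^N\mathbb Z/n_i,\qquad n_{i+1}\mid n_i,\qquad\prod_in_i\le Q^{3N}.$$
Set $n_{N+1}=1$, $h=\lceil3N/s\rceil$, and $Y=Q^h$. Then $n_{s+1}\le Y$.

Let $\gamma_i$ generate the $i$th summand, and let $\theta_i(b)\in\mathbb Z/n_i$ be the $i$th coordinate of the class of $b$. The homomorphism $b\mapsto\theta_i(b)/n_i\pmod1$ vanishes on $F\mathbb Z^N$. Hence it equals $f_i^TF^{-1}b\pmod1$ for some integer vector $f_i$.

For $i\le s$ and $0\le j\le J_i:=1+\lceil\log_Yn_i\rceil$, store two integer vectors:

- the representative $u_{ij}\in F[0,1)^N$ of $Y^j\gamma_i$;
- the representative $f_{ij}\in F^T[0,1)^N$ of $Y^jf_i$ modulo $F^T\mathbb Z^N$.

Store also $n_1,\dots,n_{s+1}$. We have $\sum_{i\le s}(J_i+1)\le4s$, and every stored vector has norm at most $Q^3$. The total is $O(Nsw)$ bits.

*The coordinates of $b$.* Let $b\ne0$, and put $\varphi_{ij}=f_{ij}^TF^{-1}b$. Then $|\varphi_{ij}|\le\|b\|_1\le NQ$. Since $Yf_{ij}-f_{i,j+1}\in F^T\mathbb Z^N$, each $Y\varphi_{ij}-\varphi_{i,j+1}$ is an integer of modulus less than $Q^{h+2}/2$. A single lifting of $b$ with $h+2$ products determines all of these integers. Now
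$$\varphi_{i0}=\sum_{j<J_i}Y^{-j-1}(Y\varphi_{ij}-\varphi_{i,j+1})+Y^{-J_i}\varphi_{iJ_i}.$$
The last term has modulus less than $1/(2n_i)$, and $n_i\varphi_{i0}$ is an integer congruent to $\theta_i(b)$. Rounding therefore gives $\theta_i(b)$ for every $i\le s$.

*The solution.* Put $\mu=n_{s+1}YQ^5$. Multiplication by $\mu$ annihilates all summands with $i>s$. Write $\mu\theta_i(b)\bmod n_i=\sum_je_{ij}Y^j$ with digits $0\le e_{ij}<Y$, and let $r=\sum_{i,j}e_{ij}u_{ij}$. Then $r$ and $\mu b$ have the same class, and $\|r\|\le4sYQ^3\le\mu/Q$.

Consequently, $z=F^{-1}(\mu b-r)$ is an integer vector with
$$\|z\|\le4\kappa\mu\|b\|/Q<Q^{2h+6}/2.$$
A second lifting, with $2h+6$ products, determines $z$. Return $x=Qz/\mu$. Since $QA=F-I$,
$$\|b-Ax\|=\|r+z\|/\mu\le5\kappa\|b\|/Q\le\varepsilon\|b\|.$$
The number of products is $3h+8\le20N/s$. $\square$

**Theorem 4** (the tradeoff for finite word length). *Let $\kappa\ge100$, $\varepsilon\le1/2$, $w\ge C\log(N\kappa/\varepsilon)$, and $S\ge w$. Let $k^*$ be the least $k$ for which there is an $(S,k)$-method of word length $w$ and accuracy $\varepsilon$ on the integer matrices in $\mathcal P(N,\kappa)$, respectively $\mathcal S(N,\kappa)$. Then*
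$$c\min\left\{\varkappa\log\frac1\varepsilon,\ \frac{N^2\log(1/\varepsilon)}{S\log^{11}\kappa},\ \frac N{\log^6\kappa}\right\}\le k^*+1\le C\min\left\{\varkappa\log\frac1\varepsilon,\ 1+\frac{N^2w}S,\ N\right\}.$$
*In particular, if $\kappa$ and $1/\varepsilon$ are polynomial in $N$ and $w=O(\log N)$, then $k^*+1$ equals $\min\{\varkappa,\ 1+N^2/S,\ N\}$ up to powers of $\log N$.*

*Proof.* The lower bound is Theorem 3. For the upper bound, $N$ products reveal the matrix. This also gives the second term when $S<CNw$. For larger $S$, use Proposition 2 with $s=\min\{N,\lfloor S/(CNw)\rfloor\}$.

For the first term, store the binary exponent of $\|A\|$ and use Chebyshev iteration, applied to $A^2x=Ab$ in the class $\mathcal S$. Scaling and rounding a vector to word length $w$ is a relative perturbation of at most $\sqrt N2^{-w}$. If $\varrho$ is the convergence factor, the three-term recurrence carries a perturbation through $l$ further steps with a factor $O((l+1)\varrho^l)$; cf. [8]. The sum of these factors is $O(\varkappa^2)$. The total effect on the relative residual is thus at most a polynomial in $\kappa$ times $\sqrt N2^{-w}$, which is below $\varepsilon/2$ for our $w$. $\square$

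## 6. Concluding remarks

In the worst case, $S$ stored bits add at most about $S/N^2$ to the progress per matrix-vector product, up to powers of $\log\kappa$ and as long as the number of products is somewhat smaller than $N$. For finite word length and polynomially bounded $\kappa$ and $1/\varepsilon$, two strategies suffice up to logarithms. One is to store essentially nothing and iterate. The other is to exchange $s$ stored vectors for $N/s$ products, as Mstab does. No recycling method or preconditioner does substantially better than the better of the two.

The hard matrices are dense and random. The results therefore do not conflict with the success of recycling on problems with a few outlying eigenvalues or other structure. They show that some such structure is needed whenever the storage is well below $N^2/\varkappa$.

The powers of $\log\kappa$ have not been optimized. The method of Proposition 2 is not proposed for practical use, and it relies on exact integer products. For matrices with arbitrary real entries we have proved only the lower bound. We do not know whether $O(N/s)$ products can be achieved for them with $Ns$ stored numbers of logarithmic length.
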